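# Beyond Information Gain: Competitive KL-Regularized Thompson Sampling via Posterior Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy ensembles for language models explore by imitating Thompson sampling with Kullback-Leibler (KL) regularization. Menet, Krause and Rahimi (2026) bound the Bayesian soft regret of this strategy by $\mathcal O(\sqrt{T\gamma_T\log|\mathcal A|})$, where $\gamma_T$ is the maximal information gain and $\mathcal A$ is the action set. We prove that its regret is within a constant factor of the regret of the Bayes-optimal learner. This holds for every Gaussian prior with variances at most one, every reference policy and every horizon. At unit noise and regularization strength $\beta$, the factor is $\mathcal O(1+\beta^{-3})$, with no additive term and no dependence on $T$, $\gamma_T$ or $|\mathcal A|$. A lower bound shows that the exponent $3$ is optimal. We also prove the explicit regret bound $C_\eta\gamma_T/\beta$, whose noise-dependent constant $C_\eta$ cannot be improved.

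## 1 Introduction

Language models are usually post-trained to maximize reward minus a KL penalty of strength $\beta$. Thompson sampling explores under this objective by drawing a reward function from the posterior and playing the policy that is optimal for the draw. Menet et al. (2026) designed their POETS ensembles to approximate this strategy. Their main theorem bounds its Bayesian soft regret, under a Gaussian prior and noise level $\eta$, by

$$R_T\le\Big(1+\sqrt{2\log(2|\mathcal A|)+2}\Big)\sqrt{C_\eta T\gamma_T},\qquad C_\eta:=\frac{2}{\log(1+\eta^{-2})}.\tag{1}$$

Pedramfar and Ravanbakhsh (2026) have since obtained faster rates in $T$ through squared confidence widths.

Neither result says how much is lost against the best learner for the prior at hand. The quantity $\gamma_T$ counts everything that could be learned about any action, including responses that a good policy would almost never generate. It can be linear in $T$ on easy problems. We therefore compare $R_T$ directly with the Bayes-optimal regret $R_T^*$. We make three contributions.

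1. We replace (1) by $R_T\le\min\{C_\eta\gamma_T/\beta,\ \sqrt{2C_\eta T\gamma_T\log|\mathcal A|}\}$, where the first term has the optimal constant (Theorem 1).
2. As our main result, we prove $R_T\le C(1+\beta^{-3})(1+\eta^{-2})R_T^*$ for a universal constant $C$ (Theorem 2). For fixed $\beta$ and $\eta$, this determines the regret up to constants on every instance.
3. We construct priors on which the ratio is of order $\beta^{-3}$, up to a factor $\log^{5/2}(1/\beta)$ (Theorem 3).

## 2 Preliminaries

**Setting.** Let $\mathcal A$ be finite with $|\mathcal A|\ge2$, let $\pi_{ref}$ have full support, and let $\beta,\eta>0$. The reward vector is $r\sim\mathcal N(\mu_1,\Sigma_1)$, with arbitrary mean and $\Sigma_1(a,a)\le1$ for all $a$.

In round $t$, a *learner* selects a policy $q_t$ using a private random seed and the history $\mathcal H_{t-1}$ of actions and observations. An action $a_t\sim q_t$ is drawn with fresh randomness. The learner observes $y_t=r(a_t)+\varepsilon_t$, with independent noise $\varepsilon_t\sim\mathcal N(0,\eta^2)$.

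**Soft regret.** For $x\in\mathbb R^{\mathcal A}$, let $J(q,x):=\langle q,x\rangle-\beta D_{KL}(q\|\pi_{ref})$. Its maximum and maximizer over $q$ are

$$F(x):=\beta\log\sum_a\pi_{ref}(a)e^{x(a)/\beta},\qquad \pi_x(a):=\pi_{ref}(a)e^{(x(a)-F(x))/\beta}.$$

Define $\operatorname{reg}(q,x):=F(x)-J(q,x)=\beta D_{KL}(q\|\pi_x)\ge0$. The Bayesian soft regret of a learner is $\sum_{t\le T}\mathbb E\operatorname{reg}(q_t,r)$. We write $R_T^*$ for its infimum over all learners, including those tailored to the prior and the horizon.

**Gaussian posteriors.** Write $r=\mu_1+\Phi\theta$ with $\theta$ standard normal. Suppose $\langle x,r\rangle$ is measured with independent $\mathcal N(0,\nu^2)$ noise, where $x$ may depend on earlier data and on independent randomness. The posterior remains Gaussian, and the precision matrix of $\theta$ increases by $\nu^{-2}\Phi^\top xx^\top\Phi$. Its determinant is multiplied by $1+\nu^{-2}x^\top\Sigma x$, where $\Sigma$ is the covariance of $r$ before the measurement.

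Let $\mathcal N(\mu_t,\Sigma_t)$ be the posterior given $\mathcal H_{t-1}$, and put $\sigma_t^2(a):=\Sigma_t(a,a)$. The maximal information gain is $\gamma_T:=\max_{a_{1:T}}\frac12\sum_{t\le T}\log(1+\eta^{-2}\sigma_t^2(a_t))$. Every action sequence satisfies

$$\textstyle\sum_{t\le T}\sigma_t^2(a_t)\le C_\eta\gamma_T\tag{2}$$

(Srinivas et al., 2010; Menet et al., 2026, Lemma 2).

**KL-regularized Thompson sampling.** This learner draws $\tilde r_t\sim\mathcal N(\mu_t,\Sigma_t)$ and selects $\pi_{\tilde r_t}$. Given $\mathcal H_{t-1}$, the vectors $r$ and $\tilde r_t$ are i.i.d. Its regret is therefore $R_T=\sum_{t\le T}\Delta_t$, where

$$\Delta_t:=\mathbb E\operatorname{reg}(\pi_{\tilde r_t},r)=\mathbb E[F(\tilde r_t)-J(\pi_{\tilde r_t},\mu_t)]=\mathbb E\langle\pi_{\tilde r_t},\tilde r_t-\mu_t\rangle.\tag{3}$$

The averaged policy $\bar\pi_t:=\mathbb E[\pi_r\mid\mathcal H_{t-1}]$ is the ideal version of the POETS ensemble average. Selecting it gives the same law of actions and observations. We denote its regret by $\bar R_T$. Since $J$ is concave in the policy, $\bar R_T\le R_T$.

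**Notation.** We write $e_a$ for the point mass at $a$ and $\|x\|_\Sigma^2:=x^\top\Sigma x$. For policies $p,q$, let $d_H^2(p,q):=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$. We use the standard inequalities

$$d_H^2(p,q)\le D_{KL}(p\|q),\qquad p(a)\le2q(a)+2\big(\sqrt{p(a)}-\sqrt{q(a)}\big)^2.\tag{4}$$

Throughout, $(\kappa,\rho)$ denotes either of the pairs

$$\big(2+5\beta^{-2},\ 0\big)\qquad\text{or}\qquad\big(9\log(|\mathcal A|T),\ 1/T\big).\tag{5}$$

## 3 Method

We leave the algorithm unchanged and analyze it through an *observer*, who sees its data and also takes extra measurements. The analysis has two parts. First, Thompson sampling can fall far behind the observer only by playing actions that the observer knows better, and playing them closes the gap. Second, the observer can simulate any competitor using little extra information. Appendix A contains the proofs.

### 3.1 Comparing two posteriors via a shared residual

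Let $\mathcal H\subseteq\mathcal G$ be $\sigma$-fields with $r\mid\mathcal H\sim\mathcal N(\mu,\Sigma)$ and $r\mid\mathcal G\sim\mathcal N(\mu',\Sigma')$, where $\Sigma'\preceq\Sigma\preceq\Sigma_1$.

**Definition 1 (Coupled draw).** Given $\mathcal G$, draw $\omega\sim\mathcal N(0,\Sigma-\Sigma')$ independently of $r$. The coupled draw is $r':=\mu+\omega+(r-\mu')$.

Thus $r'$ resamples what only the observer knows and keeps the part of $r$ that nobody knows.

**Proposition 1 (Posterior coupling).** *Let $\bar\pi:=\mathbb E[\pi_r\mid\mathcal H]$ and $\delta:=\mathbb E\operatorname{reg}(\pi_{r'},r)$. Let $\Delta$ be the expected regret of one round of Thompson sampling from $\mathcal H$. Then:*

*(a) $\mathbb E[\pi_{r'}\mid\mathcal G]=\bar\pi$.*

*(b) $\delta\le\beta^{-1}\,\mathbb E\sum_a\bar\pi(a)\big(\Sigma(a,a)-\Sigma'(a,a)\big)$.*

*(c) Every $\mathcal G$-measurable policy $q$ satisfies $\Delta\le(2\kappa+1)\delta+2\kappa\,\mathbb E\operatorname{reg}(q,r)+2\rho$.*

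The weights in (b) are those of Thompson sampling itself, however adaptively the observer collected its data.

### 3.2 Simulating a competitor via reward differences

Running the competitor on separate data would be wasteful. Its observations would reveal information about the common level of all rewards, which its regret does not pay for. The observer instead measures differences against a block of Thompson sampling rounds.

**Algorithm 1 (Observer with block length $k$).** For $i=1,2,\dots$:

1. Let $q_i$ be the competitor's policy after $i-1$ simulated rounds.
2. Watch Thompson sampling play the rounds $B_i:=\{(i-1)k+1,\dots,ik\}$.
3. Draw $b_i\sim q_i$ and set $x_i:=e_{b_i}-\frac1k\sum_{t\in B_i}e_{a_t}$.
4. Measure $z_i=\langle x_i,r\rangle+\varepsilon_i'$, with independent noise $\varepsilon_i'\sim\mathcal N(0,\eta^2(1-1/k))$.
5. Report the action $b_i$ and the observation $z_i+\frac1k\sum_{t\in B_i}y_t$ to the competitor.

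The reported observation equals $r(b_i)+\varepsilon_i'+\frac1k\sum_{t\in B_i}\varepsilon_t$. These noise terms are i.i.d. $\mathcal N(0,\eta^2)$ and independent of $r$ and of the competitor's randomness. Hence the simulation is exact.

> **Takeaway 1.** Any competitor can be run alongside Thompson sampling, at $1/k$ of its speed, by measuring only reward differences.

## 4 Theory

We first sharpen (1) in terms of the same quantities.

**Theorem 1 (Information gain bound).** *On every instance,*

$$R_T\le\min\Big\{\frac{C_\eta\gamma_T}{\beta},\ \sqrt{2C_\eta T\gamma_T\log|\mathcal A|}\Big\},\qquad\bar R_T\le\frac{C_\eta\gamma_T}{2\beta}.$$

*Conversely, fix $\beta,\eta,T$, and take $K\ge T$ independent $\mathcal N(0,1)$ rewards with uniform $\pi_{ref}$. Then $C_\eta\gamma_T=T$, and as $K\to\infty$ we have $R_T\to T/\beta$ and $R_T^*\to T/(2\beta)$.*

The bound on $R_T$ is never larger than (1). For rewards linear in $d$ features, where $\gamma_T=\mathcal O(d\log T)$, it gives $\mathcal O(\beta^{-1}d\log T)$ for any number of actions. The converse shows that no learner has a better worst-case constant than the averaged policy.

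Our main result removes $\gamma_T$ altogether.

**Theorem 2 (Competitive ratio).** *Let $\Lambda:=(1+\beta^{-1})(1+\eta^{-2})$. For every prior, reference policy and horizon,*

$$R_T\le300\,\Lambda\,(2+5\beta^{-2})\,R_T^*.$$

*In addition, $R_T\le2700\,\Lambda\log(|\mathcal A|T)\,R_T^*+2$.*

To see what this adds to Theorem 1, extend an easy instance by $T$ independent $\mathcal N(0,1)$ actions of total reference mass $\epsilon$. Then $\gamma_T$ is linear in $T$. A learner that ignores the new actions incurs additional regret tending to zero with $\epsilon$. By Theorem 2, Thompson sampling therefore keeps the optimal rate of the easy instance.

The dependence on $\beta$ reflects the behavior of the algorithm.

**Theorem 3 (The exponent is optimal).** *There are universal constants $c,C,\beta_0>0$ with the following property. For all $\beta\le\beta_0$ and $L\in[1,\frac12\beta^{-2}]$, there are an instance with $\eta=1$ and a horizon $T$ such that $\log(|\mathcal A|T)\le L+C\log(1/\beta)$ and*

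$$R_T\ge\frac{c\,L}{\beta\log^{5/2}(1/\beta)}\,(R_T^*+1).$$

Up to the logarithmic factor, $L=\frac12\beta^{-2}$ matches the first bound of Theorem 2, and every $L\ge\log(1/\beta)$ matches the second.

> **Takeaway 2.** At fixed regularization and noise, optimal planning improves on Thompson sampling by at most a constant factor. At unit noise, the worst-case factor is $\beta^{-3+o(1)}$ as $\beta\to0$.

## 5 Related work

### 5.1 Regret under KL regularization

Zhao et al. (2025) proved logarithmic regret for an optimistic algorithm. Ji et al. (2026) obtained nearly matching minimax bounds for multi-armed bandits.

The closest analysis of Thompson sampling after Menet et al. (2026) is that of Pedramfar and Ravanbakhsh (2026). For bounded rewards and general priors, they bound the regret by $\beta^{-1}$ times a sum of squared confidence widths, plus a failure term. This gives $\tilde{\mathcal O}(d^2/\beta)$ for linear rewards. With Gaussian credible intervals, the same route leads to $\gamma_T\log(|\mathcal A|T)/\beta$. The fast rate in $T$ is thus already known. Theorem 1 removes the confidence factor and identifies the constant. None of these works compares with the Bayes-optimal regret of a given prior.

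### 5.2 Comparison with the Bayes-optimal learner

Guha and Munagala (2014) studied competitive guarantees for the number of suboptimal pulls. Sellke and Valiant (2026) proved that Thompson sampling is 2-competitive for this criterion, in a class of models that includes the standard Bayesian multi-armed bandit. Singhvi et al. (2026) computed the ratio for unregularized regret in an isotropic high-dimensional limit. Theorem 2 concerns soft regret, arbitrary correlations and finite horizons.

### 5.3 Proof techniques

Identity (3) is the posterior sampling argument of Russo and Van Roy (2014). Charging regret to information about an auxiliary target appears in Dong and Van Roy (2018). Lemma 1 is a standard integration by parts from spin glass theory (Talagrand, 2011). The exponential moment steps in Theorem 1 follow Russo and Zou (2016) and O'Donoghue (2021).

The coupled draw is a Gaussian analogue of a decoupled tangent sequence (de la Peña and Giné, 1999). The second half of Lemma 2 adapts Nazarov's argument for polytopes, as used by De et al. (2023, Proposition 69). Our lower bound uses informative actions that Thompson sampling avoids, a mechanism highlighted by Russo and Van Roy (2018).

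## 6 Conclusion

KL-regularized Thompson sampling is Bayes-optimal up to a factor that depends only on the regularization and the noise. The factor grows cubically in $1/\beta$, and this growth is necessary up to logarithms. The information gain bound also holds at the fast rate, with an exact constant.

**Limitations & Future Work:** Like (1), our results concern exact sequential posterior sampling in a single context. They do not cover finite bootstrapped ensembles. The ratio is large for the very small $\beta$ often used in practice. We do not know whether its dependence on $\eta$ is optimal, and a factor $\log^{5/2}(1/\beta)$ separates Theorems 2 and 3.

## A Proofs

### A.1 Proof sketches

*Proposition 1.* The vectors $r$ and $r'$ have the same law, so their soft values cancel in expectation. Integration by parts bounds what remains. To reach $\Delta$, we slightly inflate the shared residual and control the resulting growth of the soft value.

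*Theorem 1.* Integration by parts turns (3) into a posterior variance divided by $\beta$, and (2) sums these variances.

*Theorem 2.* The total coupling regret is bounded by the information in the observer's extra measurements. That information is bounded by the competitor's regret plus a $1/k$ share of the total coupling regret. For $k$ of order $\Lambda$, the second term can be absorbed.

*Theorem 3.* Actions form $m$ clusters of slightly different quality. Probes identify the good clusters in $\mathcal O(m)$ rounds. Thompson sampling rarely plays a probe and needs about $m/\beta^2$ rounds, each costing about $\beta L$.

### A.2 Formal proofs

**Proof of Proposition 1.** Put $\xi:=r-\mu'$, so that $r'=\mu+\omega+\xi$. Given $\mathcal G$, the vectors $\omega$ and $\xi$ are independent centered Gaussians whose covariances sum to $\Sigma$. Hence $r'\mid\mathcal G\sim\mathcal N(\mu,\Sigma)$. This proves (a) and gives $\mathbb EF(r')=\mathbb EF(r)$.

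We have $J(\pi_{r'},r)=F(r')-\langle\pi_{r'},r'-r\rangle$ and $r'-r=\omega-(\mu'-\mu)$. By (a) and $\mathbb E[\mu'\mid\mathcal H]=\mu$,

$$\delta=\mathbb E\langle\pi_{r'},\omega\rangle-\mathbb E\langle\bar\pi,\mu'-\mu\rangle=\mathbb E\langle\pi_{r'},\omega\rangle.$$

Apply Lemma 1 to $\omega$, conditionally on $\mathcal G$ and $\xi$, and then use (a). This proves (b).

For (c), identity (3) gives $\Delta=\mathbb E\langle\pi_{r'},r'-\mu\rangle=\delta+\mathbb E\langle\pi_{r'},\xi\rangle$. Let $\lambda:=1/(2\kappa)\le1/4$ and $G(s):=\mathbb E[F(\mu'+s\xi)\mid\mathcal G]-F(\mu')$. Since $F(r+\lambda\xi)\ge J(\pi_{r'},r)+\lambda\langle\pi_{r'},\xi\rangle$,

$$\lambda\,\mathbb E\langle\pi_{r'},\xi\rangle\le\delta+\mathbb E[G(1+\lambda)-G(1)].\tag{6}$$

Convexity of $G$ and Lemma 2 give

$$G(1+\lambda)-G(1)\le\lambda G'(1+\lambda)\le\tfrac12G(1+\lambda)+\lambda\rho,$$

which rearranges to $G(1+\lambda)-G(1)\le G(1)+2\lambda\rho$. Finally, $F(\mu')\ge J(q,\mu')=\mathbb E[J(q,r)\mid\mathcal G]$, so $\mathbb EG(1)\le\mathbb E\operatorname{reg}(q,r)$. Substituting into (6) proves (c). ∎

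**Proof of Theorem 1.** Identity (3) and Lemma 1 give $\Delta_t\le\mathbb E\sigma_t^2(a_t)/\beta$. With (2), this proves the first bound.

Next let $\xi:=\tilde r_t-\mu_t$. For all $\lambda>0$ and all $a$,

$$\xi(a)\le\tfrac\lambda2\sigma_t^2(a)+\tfrac1\lambda\log\sum_be^{\lambda\xi(b)-\lambda^2\sigma_t^2(b)/2}.$$

Each exponential has mean one, so Jensen's inequality yields $\Delta_t\le\frac\lambda2\mathbb E\sigma_t^2(a_t)+\frac1\lambda\log|\mathcal A|$. Sum over $t$, use (2), and optimize $\lambda$ to get the second bound.

For the averaged policy, write $p:=\pi_{\tilde r_t}$. Since $\mathbb E[p\mid\mathcal H_{t-1}]=\bar\pi_t$,

$$\mathbb E\operatorname{reg}(\bar\pi_t,r)=\mathbb E[J(p,\tilde r_t)-J(\bar\pi_t,\mu_t)]=\mathbb E\big[\langle p,\xi\rangle-\beta D_{KL}(p\|\bar\pi_t)\big].$$

The inequality $J\le F$, with $\bar\pi_t$ in place of $\pi_{ref}$, gives

$$\Big\langle p,\xi-\frac{\sigma_t^2}{2\beta}\Big\rangle-\beta D_{KL}(p\|\bar\pi_t)\le\beta\log\sum_a\bar\pi_t(a)e^{\xi(a)/\beta-\sigma_t^2(a)/(2\beta^2)}.$$

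The right side has nonpositive mean by Jensen's inequality. Hence $\bar R_T\le\sum_t\mathbb E\sigma_t^2(a_t)/(2\beta)\le C_\eta\gamma_T/(2\beta)$.

For the converse, distinct actions attain $\gamma_T=\frac T2\log(1+\eta^{-2})$, so $C_\eta\gamma_T=T$. A second moment bound gives $\mathbb E\max_ae^{r(a)/\beta}=\mathcal O(\sqrt K)$. Together with the law of large numbers, this shows $\mathbb E\max_a\pi_r(a)\to0$. The matrix $\Sigma_t$ is diagonal, and at most $T$ of its diagonal entries differ from one. The equality in Lemma 1 therefore gives

$$\beta\Delta_t\ge1-(T+1)\,\mathbb E\max_a\pi_r(a)\to1.$$

Now consider any learner, with posterior mean $\mu_t$. Its regret in round $t$ is at least $\mathbb EF(r)-\mathbb EF(\mu_t)$. The variable $F(r)-\frac1K\sum_ar(a)$ is nonnegative and tends to $1/(2\beta)$ almost surely, so Fatou's lemma gives $\liminf\mathbb EF(r)\ge1/(2\beta)$. Since $\mu_t$ vanishes at unplayed actions, Jensen's inequality gives

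$$\mathbb EF(\mu_t)\le\beta\log\Big(1+\frac TK\,\mathbb E\max_ae^{r(a)/\beta}\Big)\to0,$$

uniformly over learners. The upper bounds already proved identify both limits. ∎

**Proof of Theorem 2.** Fix a competitor. Run Algorithm 1 with $k:=\lceil32\Lambda\rceil\le33\Lambda$ for $n:=\lceil T/k\rceil\le T$ blocks, continuing Thompson sampling up to round $nk$. Put $\ell_i:=\mathbb E\operatorname{reg}(q_i,r)$ and $R:=\sum_{i\le n}\ell_i$. Since the simulation is exact, $R$ is at most the competitor's regret over $T$ rounds.

Let $\mathcal G_t$ be generated by $\mathcal H_{t-1}$, the competitor's seed, and the pairs $(b_i,z_i)$ from blocks completed before round $t$. Then $r\mid\mathcal G_t\sim\mathcal N(\mu_t',\Sigma_t')$, where $\Sigma_t'\preceq\Sigma_t$ and $\Sigma_t'$ is nonincreasing in $t$. Given $\mathcal G_t$, the action $a_t$ has law $\bar\pi_t$. For $t\in B_i$, the policy $q_i$ is $\mathcal G_t$-measurable.

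Let $r_t'$ be the coupled draw for $\mathcal H_{t-1}\subseteq\mathcal G_t$, and define

$$\delta_t:=\mathbb E\operatorname{reg}(\pi_{r'_t},r),\qquad\bar\delta_i:=\frac1k\sum_{t\in B_i}\delta_t,\qquad D:=\sum_{t\le nk}\delta_t.$$

By Proposition 1(b), $D$ is finite.

*Step 1: the extra measurements pay for $D$.* Let $V_i$ be the observer's posterior variance of $\langle x_i,r\rangle$ just before measuring it. The observer's final precision matrix dominates that of Thompson sampling. Comparing their determinants gives

$$\sum_{t\le nk}\log\frac{\eta^2+\Sigma_t(a_t,a_t)}{\eta^2+\Sigma'_t(a_t,a_t)}\le\sum_{i\le n}\log\Big(1+\frac{V_i}{\eta^2(1-1/k)}\Big)\le\frac{16}{15\eta^2}\sum_{i\le n}V_i.$$

For $0\le v'\le v\le1$ we have $v-v'\le(1+\eta^2)\log\frac{\eta^2+v}{\eta^2+v'}$. Proposition 1(b) thus yields

$$\beta D\le\mathbb E\sum_{t\le nk}\big(\Sigma_t(a_t,a_t)-\Sigma'_t(a_t,a_t)\big)\le\tfrac{16}{15}(1+\eta^{-2})\sum_{i\le n}\mathbb EV_i.\tag{7}$$

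*Step 2: regret pays for the extra measurements.* Decompose

$$x_i=(e_{b_i}-q_i)+\frac1k\sum_{t\in B_i}(q_i-\bar\pi_t)+\frac1k\sum_{t\in B_i}(\bar\pi_t-e_{a_t}).$$

We bound the expected squared norm of each term under the covariance that defines $V_i$. This covariance is dominated by $\Sigma_t'$ for every $t\in B_i$. For such $t$, we apply Lemma 3 conditionally on $\mathcal G_t$, with $q=q_i$ and $p=\pi_{r'_t}$. By Proposition 1(a), $\bar p=\bar\pi_t$.

The first term contributes at most $7(1+\beta)\ell_i$, by Lemma 3(a). The second contributes at most $4(\bar\delta_i+\ell_i)$, by convexity and Lemma 3(b).

For the third, let $S_t:=\sum_{u\in B_i,\,u\le t}(\bar\pi_u-e_{a_u})$. Its increment at time $t$ is centered given $\mathcal G_t$, so

$$\mathbb E\|S_t\|_{\Sigma'_t}^2=\mathbb E\|S_{t-1}\|_{\Sigma'_t}^2+\mathbb E\|e_{a_t}-\bar\pi_t\|_{\Sigma'_t}^2.$$

Use $\Sigma'_t\preceq\Sigma'_{t-1}$, iterate, and apply Lemma 3(c). Since $k\ge32$ and $k\beta\ge32$, the third term contributes at most

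$$\frac1k\Big(14(1+\beta)\ell_i+\frac{16}\beta(\bar\delta_i+\ell_i)\Big)\le(1+\beta)\ell_i+\bar\delta_i+\ell_i.$$

The squared norm of a sum of three vectors is at most three times the sum of their squared norms. Hence

$$\mathbb EV_i\le39(1+\beta)\ell_i+15\bar\delta_i.\tag{8}$$

*Step 3: absorption.* Combining (7) and (8) gives

$$D\le42\Lambda R+\frac{16\Lambda}kD\le42\Lambda R+\frac D2,$$

so $D\le84\Lambda R$. Apply Proposition 1(c) in each round $t\le T$, with $q=q_i$ for $t\in B_i$. Since $\kappa\ge2$,

$$R_T\le(2\kappa+1)D+2\kappa kR+2\rho T\le(210+66)\kappa\Lambda R+2\rho T.$$

Take the infimum over competitors and insert the two pairs in (5). ∎

**Proof of Theorem 3.** Throughout, $\beta$ is below a sufficiently small universal constant, and all implied constants are universal.

*Step 1: the instance.* Set

$$n:=\lceil1/\beta\rceil,\quad\lambda:=\sqrt{208\log n},\quad m:=n^{213},\quad d:=n^7-1,\quad N:=\lceil e^L\rceil,\quad V:=\lambda^2+L,$$

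and $T:=\lfloor m/(360\beta^2\lambda^4)\rfloor$. Choose a set $X$ of $N$ unit vectors in $\mathbb R^d$ with $|\langle x,x'\rangle|\le\beta^2$ for $x\ne x'$. Such a set exists: by Hoeffding's inequality, normalized random sign vectors fail with probability at most $N^2e^{-d\beta^4/2}<1$.

Let $\theta=(u_j,w_j)_{j\le m}$ be standard normal, with $u_j\in\mathbb R$ and $w_j\in\mathbb R^d$. Its dimension is $M:=mn^7$. Cluster $j$ contains two kinds of actions:

- a *leaf* $(j,x)$ for each $x\in X$, with reward $\beta\big(\lambda u_j+\sqrt L\langle w_j,x\rangle-V/2\big)$;
- a *probe* for each coordinate $\theta_i$ of $(u_j,w_j)$, with reward $\theta_i-2\lambda-1$.

Leaves have variance $\beta^2V\le1$. The policy $\pi_{ref}$ spreads mass $1/2$ uniformly over the leaves and mass $1/2$ uniformly over the probes. Clearly $\log(|\mathcal A|T)\le L+\mathcal O(\log n)$.

Let $Z_j:=\frac1N\sum_xe^{r(j,x)/\beta}$ and $\bar Z:=\frac1m\sum_jZ_j$. The $Z_j$ are i.i.d. with mean one, and

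$$\mathbb EZ_j^2\le e^{\lambda^2}\big(e^L/N+e^{L\beta^2}\big)\le3n^{208}.$$

By Chebyshev's inequality and a union bound, the event $E:=\{\bar Z\ge\frac12,\ \max_i\theta_i\le2\lambda\}$ fails with probability at most $13n^{-5}$. On $E$,

$$F(r)\ge-\beta\log4,\qquad\pi_r(j,x)\le\frac{2e^{r(j,x)/\beta}}{mN},\qquad\pi_r(\text{probes})\le2e^{-1/\beta}.\tag{9}$$

Hence $\bar\pi_1\le2U+\nu$, where $U$ is uniform on the leaves and $\nu$ is a measure of mass at most $\epsilon:=14n^{-5}$. By symmetry, $\bar\pi_1$ gives equal mass to all clusters, and $\nu$ can be chosen to do the same.

*Step 2: Thompson sampling starts with large regret.* Using a single probe as the policy shows that $F(r)\ge\theta_1-2\lambda-1-\beta\log(2M)$ always. With (9) and the Cauchy–Schwarz inequality, this gives $\mathbb EF(r)\ge-\beta\log4-\mathcal O(\lambda n^{-5/2})\ge-2\beta$. Therefore

$$\Delta_1\ge\mathbb EF(r)-\langle\bar\pi_1,\mu_1\rangle\ge(1-\epsilon)\beta V/2-2\beta.\tag{10}$$

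*Step 3: its regret decreases slowly.* Fix $t\le T$, and put $v:=\sigma_1^2-\sigma_t^2$ and $\bar v:=\mathbb E\langle\bar\pi_1,v\rangle$. Since $I-(I+P)^{-1}\preceq P$ for $P\succeq0$, we have $v(a)\le\sum_{s<t}\Sigma_1(a,a_s)^2$. Each $a_s$ has marginal law $\bar\pi_1$.

The matrix $\Sigma_1$ vanishes across clusters, and $\bar\pi_1\otimes\bar\pi_1\le4U\otimes U+2U\otimes\nu+\nu\otimes\bar\pi_1$. Two leaves of one cluster have covariance $\beta^2(\lambda^2+L\langle x,x'\rangle)$. Consequently,

$$\bar v\le\frac Tm\Big(8\beta^4\big(\lambda^4+L^2/N+L^2\beta^4\big)+3\epsilon\Big)\le\frac{9T\beta^4\lambda^4}m\le\frac{\beta^2}{40}.$$

Apply Proposition 1(a,b) with $\mathcal H$ trivial and $\mathcal G=\mathcal H_{t-1}$. It gives $\mathbb E\langle\pi_{r'},v\rangle=\bar v$ and $\mathbb ED_{KL}(\pi_{r'}\|\pi_r)\le\bar v/\beta^2$. Since $v\le\beta^2V$ on leaves and $v\le1$ on probes, (4) yields

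$$\mathbb E\langle\pi_r,v\rangle\le\epsilon+2\bar v+2V\bar v\le\epsilon+\beta^2V/10.$$

The pairs $(\Sigma_t,\tilde r_t)$ and $(\Sigma_t,r)$ have the same law. So (3) and the equality in Lemma 1 give

$$\beta(\Delta_1-\Delta_t)=\mathbb E\big[\langle\pi_r,v\rangle-\|\pi_r\|^2_{\Sigma_1-\Sigma_t}\big]\le\epsilon+\beta^2V/10.$$

With (10) and $V\ge\lambda^2$, we obtain $\Delta_t\ge\beta V/3$. Hence $R_T\ge T\beta L/3=\Omega\big(mL/(\beta\lambda^4)\big)$.

*Step 4: a better learner.* First probe every $u_j$ once. After removing the known offset, this gives observations $Y_j\sim\mathcal N(0,2)$. Let $S$ consist of the $mn^{-10}$ clusters with the largest $Y_j$. Then probe every coordinate of every cluster in $S$ exactly $n^3$ times. These two phases take $2m$ rounds in total.

Since $F(r)\le\beta\bar Z+\|\theta\|_\infty$, each of these rounds has expected regret at most

$$\beta+2\,\mathbb E\|\theta\|_\infty+2\lambda+1+\beta\log(2M)=\mathcal O(\lambda).$$

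In all remaining rounds, run Thompson sampling from the posterior reached after probing, without updating it. The leaves of clusters in $S$ have posterior variance at most $n^{-3}$. By (9), the expected mass that $\pi_r$ puts on all other actions is at most

$$\epsilon+\mathbb P\big(\#\{j:Y_j>\lambda/2\}>mn^{-10}\big)+2\,\mathbb E\big[Z_1\mathbf 1\{Y_1\le\lambda/2\}\big].$$

Markov's inequality bounds the probability by $n^{10}e^{-\lambda^2/16}=n^{-3}$. Under the measure with density $Z_1$, the variable $Y_1$ has law $\mathcal N(\lambda,2)$, so the last expectation is at most $n^{-13}$.

By (3) and Lemma 1, each remaining round therefore costs $\mathcal O(n^{-3}/\beta)=\mathcal O(\beta^2)$. Thus $R_T^*+1=\mathcal O(m\lambda+T\beta^2)=\mathcal O(m\lambda)$, and $R_T/(R_T^*+1)=\Omega\big(L/(\beta\lambda^5)\big)$. ∎

### A.3 Lemmas

**Lemma 1 (Integration by parts).** *For fixed $x$ and $\xi\sim\mathcal N(0,\Sigma)$, the policy $p:=\pi_{x+\xi}$ satisfies*

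$$\mathbb E\langle p,\xi\rangle=\frac1\beta\,\mathbb E\Big[\sum_ap(a)\Sigma(a,a)-\|p\|_\Sigma^2\Big]\le\frac1\beta\,\mathbb E\sum_ap(a)\Sigma(a,a).$$

*Proof.* We have $\nabla F(x+\xi)=p$ and $\nabla^2F(x+\xi)=(\operatorname{diag}p-pp^\top)/\beta$. Gaussian integration by parts gives $\mathbb E\langle\nabla F(x+\xi),\xi\rangle=\mathbb E\operatorname{tr}(\Sigma\,\nabla^2F(x+\xi))$. ∎

**Lemma 2 (Inflating the uncertainty).** *Let $\xi$ be a centered Gaussian vector with variances at most one, and let $G(s):=\mathbb EF(x+s\xi)-F(x)$. For both pairs in (5) and all $s\in[1,5/4]$, we have $G'(s)\le\kappa G(s)+\rho$.*

*Proof.* Write $\xi(a)=\langle\phi_a,z\rangle$, with $z$ standard normal and $\|\phi_a\|\le1$.

*First pair.* Regard $f(z):=F(x+\xi)$ as a function of $z$, and let $\mathcal L$ denote the Laplacian. The derivatives of $f$ of order $j$ are $\beta^{1-j}$ times the cumulants of $\phi_a$ under $a\sim\pi_{x+\xi}$. Put $\psi:=\phi_a-\mathbb E_a\phi_a$, so that $\|\psi\|\le2$. Then $\mathcal Lf=\beta^{-1}\mathbb E_a\|\psi\|^2$ and

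$$\mathcal L^2f=\beta^{-3}\Big(\mathbb E_a\|\psi\|^4-(\mathbb E_a\|\psi\|^2)^2-2\|\mathbb E_a\psi\psi^\top\|_F^2\Big)\le4\beta^{-2}\mathcal Lf.$$

Let $g(v):=G(\sqrt v)$. The heat equation gives $g'(v)=\frac12\mathbb E(\mathcal Lf)(\sqrt vz)\ge0$ and $g''(v)=\frac14\mathbb E(\mathcal L^2f)(\sqrt vz)\le2\beta^{-2}g'(v)$. Since $g(0)=0$,

$$vg'(v)=\int_0^v\big(g'(w)+wg''(w)\big)\,dw\le(1+2v\beta^{-2})\,g(v).$$

Thus $G'(s)\le(2/s+4s\beta^{-2})G(s)\le(2+5\beta^{-2})G(s)$.

*Second pair.* Let $c(a):=\beta\log\pi_{ref}(a)+\beta\Gamma_a$, where the $\Gamma_a$ are independent standard Gumbel variables shifted to have mean zero. Then $F(y)=\mathbb E_c\max_a\{y(a)+c(a)\}$ for every $y$.

Fix $c$, put $h:=x+c$, and let $b$ maximize $h$. Write $\phi_a-\phi_b=\tau_an_a$, with $\tau_a\in[0,2]$ and unit vectors $n_a$. Define

$$f_c(z):=\max_a\{h(a)-h(b)+\tau_a\langle n_a,z\rangle\}\ge0,\qquad G_c(s):=\mathbb Ef_c(sz).$$

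Since $G=\mathbb E_cG_c$, it suffices to prove the claim for $G_c$. Let $A(z)$ be the maximizer in $f_c(sz)$, with ties broken by a fixed order, and let $C_a:=\{z:A(z)=a\}$. Dominated convergence gives $G_c'(s)=\mathbb E[\tau_A\langle n_A,z\rangle]$.

Put $u:=\sqrt{2\log(|\mathcal A|T)}\ge1$. We claim that the translates $C_a+n_a/u$ with $\tau_a>0$ are disjoint. Suppose $z+n_a/u=z'+n_{a'}/u$ with $z\in C_a$ and $z'\in C_{a'}$. Then

$$f_c(sz')\ge f_c(sz)+s\tau_a(1-\langle n_a,n_{a'}\rangle)/u,$$

and the symmetric inequality also holds. Adding the two forces $n_a=n_{a'}$, hence $z=z'$ and $a=a'$.

For $z\in C_a+n_a/u$ we have $f_c(sz)\ge\tau_a/u$. Shifting the Gaussian density therefore gives

$$G_c(s)\ge\frac1u\,\mathbb E\Big[\tau_Ae^{-\langle n_A,z\rangle/u-1/(2u^2)}\Big]\ge\frac{e^{-3/2}}u\,\mathbb E\big[\tau_A\mathbf 1\{\langle n_A,z\rangle\le u\}\big].$$

Let $\varphi$ be the standard normal density. Splitting according to whether $\langle n_A,z\rangle\le u$, we conclude that

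$$G_c'(s)\le e^{3/2}u^2G_c(s)+2|\mathcal A|\varphi(u)\le9\log(|\mathcal A|T)\,G_c(s)+1/T.\qquad∎$$

**Lemma 3 (Low regret forces low variance).** *Let $r\sim\mathcal N(\mu,\Sigma)$ have variances at most one. Let $q$ be a fixed policy, and let $p$ be a random policy that may depend on $r$. Put $\bar p:=\mathbb Ep$, $\ell:=\mathbb E\operatorname{reg}(q,r)$ and $\delta:=\mathbb E\operatorname{reg}(p,r)$. Then:*

*(a) $\sum_aq(a)\|e_a-q\|_\Sigma^2\le7(1+\beta)\ell$.*

*(b) $\|\bar p-q\|_\Sigma^2\le4(\delta+\ell)$.*

*(c) $\sum_a\bar p(a)\|e_a-\bar p\|_\Sigma^2\le14(1+\beta)\ell+16(\delta+\ell)/\beta$.*

*Proof.* (a) On the support of $q$, define

$$X(a):=\beta\log\frac{q(a)}{\pi_r(a)}=F(r)-r(a)+\beta\log\frac{q(a)}{\pi_{ref}(a)}.$$

Then $\sum_aq(a)X(a)=\operatorname{reg}(q,r)$ and $\sum_aq(a)e^{-X(a)/\beta}\le1$.

For all real $u$, we have $u+e^{-u}-1\ge u^2/(2+|u|)$. For $u\le0$, the left side is at least $u^2/2$. For $u\ge0$, the claim reads $u-2+(2+u)e^{-u}\ge0$, and this function vanishes at zero and is nondecreasing. With $h(x):=x^2/(2\beta+|x|)$, it follows that $\sum_aq(a)\,\mathbb Eh(X(a))\le\ell$.

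The function $h$ is even and convex, and $h(2x)\le4h(x)$. Hence $h(x-y)\le2h(x)+2h(y)$. The difference $Y:=X(a)-X(b)$ is Gaussian with standard deviation $\tau:=\|e_a-e_b\|_\Sigma\le2$, so $\mathbb E|Y|\ge0.79\tau$. Jensen's inequality gives

$$\mathbb Eh(Y)\ge h(0.79\tau)\ge\frac{2\tau^2}{7(1+\beta)}.$$

Averaging over independent $a,b\sim q$ yields $\sum_{a,b}q(a)q(b)\|e_a-e_b\|_\Sigma^2\le14(1+\beta)\ell$. This double sum is twice the sum in (a).

(b) Assume $D:=\|\bar p-q\|_\Sigma>0$, and set

$$w:=\Sigma(\bar p-q)/D,\qquad Z:=\langle\bar p-q,r-\mu\rangle/D.$$

Then $Z$ is standard normal, $\operatorname{Cov}(Z,r)=w$, $\|w\|_\infty\le1$ and $\langle\bar p-q,w\rangle=D$. Let $\psi(s):=\mathbb E\operatorname{reg}(q,r+sw)\ge0$. Integration by parts gives

$$\psi''(s)=\mathbb E[w^\top\nabla^2F(r+sw)\,w]=\mathbb E[Z\langle\pi_{r+sw},w\rangle]\le1.$$

Therefore $\psi(s)\le\psi(s)+\psi(-s)\le2\ell+s^2$. On the other hand, $F(r+sw)\ge J(p,r+sw)$ implies $\psi(s)\ge\ell-\delta+sD$. Taking $s=D/2$ proves (b).

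(c) By convexity of $d_H^2$, the triangle inequality for $d_H$, and (4),

$$d_H^2(\bar p,q)\le2\,\mathbb Ed_H^2(p,\pi_r)+2\,\mathbb Ed_H^2(q,\pi_r)\le2(\delta+\ell)/\beta.$$

The mean minimizes the expected squared distance, and $\|e_a-q\|_\Sigma^2\le4$. Using (4) again,

$$\sum_a\bar p(a)\|e_a-\bar p\|_\Sigma^2\le\sum_a\bar p(a)\|e_a-q\|_\Sigma^2\le2\sum_aq(a)\|e_a-q\|_\Sigma^2+8\,d_H^2(\bar p,q).$$

Part (a) completes the proof. ∎
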